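# A sharp smoothness threshold for vibrating envelopes in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

Kawasaki's second-order condition for a semi-infinite program contains an extra term that measures the curvature of the envelope of the constraints. When the envelope vibrates, the strict form of the condition can hold at a point which is not a local minimum. We determine how smooth the constraint must be for such points to have less than full dimension. Let there be $n\ge2$ variables, let the index set be $[0,1]^r$, and consider the regular boundary points of the feasible set. If the constraint function is jointly $C^{r+1,\alpha}$ with $\alpha>0$, the points at which the strict condition is misleading for some objective have Hausdorff dimension at most $n-1-c$, where $c=c(r,\alpha)>0$. For a suitable $C^{r+1}$ constraint they have the full dimension $n-1$. For constraints affine in the variables and $r\ge2$, the threshold is exactly one derivative lower.

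## 1. Introduction

We consider the problem

(SIP) minimize $f(x)$ subject to $g(x,t)\le0$ for all $t\in T:=[0,1]^r$,

where $x\in\mathbb R^n$, $n\ge2$ and $r\ge1$. The function $f$ is $C^2$, and $g$ is at least $C^2$, jointly in $(x,t)$, on a neighbourhood of $\mathbb R^n\times T$.

Kawasaki [8, 10] gave a second-order necessary condition for (SIP) with an envelope term. In [10, Theorem 4.1] its strict form is stated to be sufficient under additional assumptions. The main one forbids the constraint and its directional derivatives to vibrate in $t$. We ask how much survives when this assumption is replaced by finite smoothness.

Two facts frame the question. First, the envelope term computes an *upper* second-order directional derivative, whereas optimality depends on the lower one. The strict condition may therefore hold, for some objective, at a regular boundary point that is not a local minimum. We call such a point *deceptive*. Second, a point where the boundary is twice differentiable is never deceptive. By Alexandrov's theorem [1], the deceptive points thus have $(n-1)$-dimensional measure zero.

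Known no-gap conditions impose structure at the point under examination; see Hettich and Jongen [6], Shapiro [11], and Bonnans, Cominetti and Shapiro [3]. Ioffe [7] computed the lower second-order epi-derivative, and Drusvyatskiy, Ioffe and Lewis [4] obtained generic results for semialgebraic data. These works do not estimate the exceptional set for data of finite smoothness.

The closest earlier work is Yomdin's, on maxima of smooth families and on near-critical values [14, 15, 16]. His method of replacing a $C^k$ function by Taylor polynomials on small cubes gives a dimension below $n-1$ when $k>2r+2$. We record this as Theorem 4.1(a) and regard it as an application of his method.

The purpose of this paper is to find the exact thresholds, which to our knowledge are new. They are as follows, for every $\alpha\in(0,1]$ (Theorems 4.1 and 5.1).

| Constraint | Deceptive points can have dimension $n-1$ | Their dimension is at most $n-1-c(r,\alpha)$ |
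|---|---|---|
| general, $r\ge1$ | $C^{r+1}$ | $C^{r+1,\alpha}$ |
| affine in $x$, $r\ge2$ | $C^{r}$ | $C^{r,\alpha}$ |

We also show that for fixed $\varepsilon>0$ and $C^k$ data with $r+2\le k\le(2-\varepsilon)r$, the best gain in dimension is exponentially small in $r$ (Corollary 6.1).

The upper bound is proved by induction on $r$. Where the mixed derivative of $g$ is not small, one index variable can be eliminated. Where it is small, a Sard-type estimate applies, but its direct use would cost one derivative too many. We recover that derivative by showing that constraints which return often to the envelope are close to one another. The examples use nested cubes in the manner of Whitney [13].

We write $\dim$ for Hausdorff dimension, and $A\lesssim B$ for $A\le CB$ with a constant $C$. Hölder conditions on $g$ are local. A function is *twice differentiable* at a point if it has a second-order Taylor expansion there. The symbol $\nabla g$ denotes the gradient in $x$.

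## 2. Preliminary results

Put $S(x)=\max_tg(x,t)$. Let $S(x^*)=0$, and let $T(x^*)=\{t:g(x^*,t)=0\}$.

**Definition 2.1.** ([10]) The point $x^*$ is *regular* if some $z$ satisfies $\nabla g(x^*,t)z<0$ on $T(x^*)$. A direction $y$ is *critical* if $\nabla f(x^*)y=0$ and $\nabla g(x^*,t)y\le0$ on $T(x^*)$. Put
$$u(t)=-g(x^*,t),\qquad v(t)=-\nabla g(x^*,t)y,\qquad T(x^*;y)=\{t:u(t)=v(t)=0\}.$$
Consider the sequences $t_j\to t$ with $u(t_j)>0$ and $-v(t_j)/u(t_j)\to+\infty$. If there are any, the *envelope term* $E(t;y)$ is the supremum over them of $\limsup v(t_j)^2/4u(t_j)$. If there are none, it is $0$ on $T(x^*;y)$ and $-\infty$ elsewhere.

**Definition 2.2.** The *strict condition* holds at $x^*$ if

(i) $-\nabla f(x^*)$ is a nonnegative combination of the vectors $\nabla g(x^*,t)$, $t\in T(x^*)$;

(ii) for each critical $y\ne0$ there are finitely many (possibly no) $\tau_i\in T(x^*;y)$ and $\lambda_i>0$ with $\nabla f(x^*)+\sum\lambda_i\nabla g(x^*,\tau_i)=0$ and
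$$y^T\nabla^2f(x^*)y+\sum\lambda_i\{y^T\nabla^2g(x^*,\tau_i)y+2E(\tau_i;y)\}>0.\tag{2.1}$$

A regular point $x^*$ is *deceptive* if, for some $C^2$ objective, the strict condition holds at $x^*$ and $x^*$ is not a local minimum. The set of deceptive points is denoted by $\mathcal D(g)$.

**Theorem 2.1.** ([9, Theorem 2.2]; [10, Theorem 2.3]) If $y\ne0$ and $S'(x^*;y)=0$, then
$$2\limsup_{s\to+0}S(x^*+sy)/s^2=\max_t\{y^T\nabla^2g(x^*,t)y+2E(t;y)\}.$$

We use three further standard facts.

**(F1)** ([2, 16]) Boolean operations and projections keep the complexity of semialgebraic sets bounded. A set of bounded complexity in a cube of side $\delta$ has a cylindrical decomposition into $O(1)$ cells. Two points of a cell are joined within it by an arc of length $O(\delta)$ whose first coordinate is monotone. Given $K$, the domain of a univariate function of bounded complexity splits into $O(1)$ intervals, inside each of which the function is smooth and its first $K$ derivatives have constant signs.

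**(F2)** (Davenport–Schinzel bound [12]) The upper envelope of $M$ polynomial arcs of bounded degree has $O(M^{1+\varepsilon})$ pieces, for each $\varepsilon>0$.

**(F3)** ([5, Example 4.6]) Suppose that in a Cantor construction each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps of at least $e_j$, where $e_j$ decreases. Then the limit set has dimension at least $\liminf\log(m_1\cdots m_{j-1})/(-\log m_je_j)$.

**Lemma 2.1** (Local form). Near a regular point, after a linear change of coordinates $x=(\xi,x_n)$, the feasible set is $\{x_n\ge\Phi(\xi)\}$, where
$$\Phi(\xi)=\max_j\max_{t\in T_j}\varphi_j(\xi,t).$$
Here the $T_j$ are finitely many closed subcubes of $T$. The $\varphi_j$ are as smooth as $g$, and they are affine in $\xi$ if $g$ is affine in $x$. In particular, $\Phi$ is Lipschitz and semiconvex.

*Proof.* Take $z$ as the last basis vector, and let the $T_j$ be the cubes of a fine grid that meet $T(x^*)$. On these cubes $\partial g/\partial x_n<0$ near $x^*$, so we can solve $g=0$ for $x_n$. On the other cubes $g<0$ near $x^*$. ∎

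**Lemma 2.2** (Sufficiency). If $\Phi$ is twice differentiable at $\xi^*$, then the strict condition at $x^*=(\xi^*,\Phi(\xi^*))$ implies that $x^*$ is a strict local minimum.

*Proof.* Every active gradient is a positive multiple of $\mathbf n=(\nabla\Phi(\xi^*),-1)$. Hence $\nabla f(x^*)=-\lambda\mathbf n$ with $\lambda\ge0$. If $\lambda=0$, the sums in (ii) are empty and a half-space of directions is critical. Then $\nabla^2f(x^*)$ is positive definite, and we are done.

Let $\lambda>0$. Every $y=(y',y_n)\ne0$ orthogonal to $\mathbf n$ is critical. The curve
$$x(s)=(\xi^*+sy',\Phi(\xi^*+sy'))=x^*+sy+s^2z+o(s^2)$$
is feasible. Therefore, uniformly in $t$,
$$u+sv+s^2(W+o(1))\ge0,\qquad W(t):=-\nabla g(x^*,t)z-\tfrac12y^T\nabla^2g(x^*,t)y.$$
Taking $t=t_j$ and $s=-2u(t_j)/v(t_j)$, or taking $t$ fixed, gives $W\ge E(\cdot\,;y)$ on $T(x^*;y)$. So the coefficient of $s^2$ in $f(x(s))$ is at least half the left side of (2.1).

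Thus $f(\xi,\Phi(\xi))$ has at $\xi^*$ a zero linear term and a positive definite quadratic term. Since $f$ increases in $x_n$ near $x^*$, the assertion follows. ∎

**Lemma 2.3** (Vibration). Let $g(x,t)=\gamma(x_1,t)-x_n$ and $\Gamma=\max_t\gamma(\cdot,t)$. Suppose that
$$\Gamma(s_0+h)=\Gamma(s_0)+ph+\Omega(h)h^2,$$
where $\Omega$ is bounded near $0$. Suppose also that some $\mu$ satisfies
$$\liminf_{h\to0}\Omega<\mu<\min\{\limsup_{h\to+0}\Omega,\ \limsup_{h\to-0}\Omega\}.$$
Then every $x^*$ with $x_1^*=s_0$ and $x_n^*=\Gamma(s_0)$ is deceptive.

*Proof.* The point is regular. Take
$$f(x)=x_n-p(x_1-s_0)-\mu(x_1-s_0)^2+\sum_{1<i<n}(x_i-x_i^*)^2.$$
The first inequality shows that $x^*$ is not a local minimum.

All active gradients equal $-\nabla f(x^*)$, so (i) holds, and the critical directions are those with $y_n=py_1$. For such $y\ne0$, let $\tau$ attain the maximum in Theorem 2.1. Then $E(\tau;y)>-\infty$, so $\tau\in T(x^*;y)$. The second inequality gives (2.1) with the single multiplier $1$ at $\tau$. ∎

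## 3. Approximation of envelopes

Fix $k=q+\alpha$, where $q\ge2$ is an integer and $0<\alpha\le1$. In this section, constants and complexity bounds depend only on $k$, $r$ and an arbitrarily small $\varepsilon>0$.

A *family* with $r\ge0$ parameters is a function $\gamma(s,t)$ on $[-2,3]\times\mathbb R^r$, periodic of period 1 in each $t_i$, with $C^{q,\alpha}$ norm at most 1. Its envelope is $\Gamma(s)=\max_t\gamma(s,t)$ for $0\le s\le1$. A *contact* is a pair $(s,t)$ with $\gamma(s,t)=\Gamma(s)$, and it lies *over* $I$ if $s\in I$. For any two contacts $(s,t)$ and $(s',t')$,
$$\gamma(\cdot,t')-\gamma(\cdot,t)\ \text{ is }\le0\text{ at }s,\text{ is }\ge0\text{ at }s',\text{ and so vanishes in between.}\tag{3.1}$$

**Definition 3.1.** Let $0<\eta<1$. A *patch* is a continuous semialgebraic function $\psi$ of bounded complexity, defined on a compact subinterval of $[0,1]$, with $\psi\le\Gamma+O(\eta)$. It *serves* $s$ if $\psi(s)\ge\Gamma(s)-O(\eta)$. The *cost* of a set of contacts is the number of patches needed to serve their $s$-coordinates. An exponent $a$ is *admissible* if, for every $\varepsilon>0$, the contacts of every family have cost $\lesssim\eta^{-a-\varepsilon}$.

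If the norm is at most $B\ge1$, the bound becomes $(B/\eta)^{a+\varepsilon}$. Parameters ranging over a cube are covered by the substitution $t_i=(1+\cos2\pi\tau_i)/2$.

In the next two lemmas, $0<\kappa\le1$, $w=(\eta/\kappa)^{1/2}$, and $J\subset[0,1]$ is an interval with $|J|^\alpha\le\kappa$. Thus each $\gamma_{ss}(\cdot,t)$ oscillates by $O(\kappa)$ on $J$.

**Lemma 3.1** (Close constraints). Let $I\subset J$, $|I|\ge w$ and $A\ge1$. Consider a set of contacts over $I$ whose functions $\gamma(\cdot,t)$ are all within $A\kappa|I|^2$, on $I$, of a single $\gamma(\cdot,t_0)$. This set has cost $\lesssim A|I|/w$.

*Proof.* Put $h_t=\gamma(\cdot,t)-\gamma(\cdot,t_0)$. The bounds on $h_t$ and on the oscillation of $h_t''$ give $|h_t''|\le C_0A\kappa$ and $|h_t'|\lesssim A\kappa|I|$ on $I$, with $C_0\ge1$.

Give the contact $(s,t)$ the label $Z=h_t'(s)+2C_0A\kappa s$. If $s<s'$, then (3.1) provides a point of $[s,s']$ where $h_{t'}'\ge h_t'$. Hence
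$$Z'-Z\ge C_0A\kappa(s'-s).$$
If $|Z'-Z|\le\kappa w$, it follows that $|s'-s|\le w/A$ and that $|h_{t'}'-h_t'|\lesssim\kappa w$ between $s$ and $s'$. By (3.1), $\Gamma(s')-\gamma(s',t)\lesssim\kappa w^2=\eta$.

On $[s-w,s+w]$, the quadratic Taylor polynomial of $\gamma(\cdot,t)$ at $s$ has error $\lesssim w^{2+\alpha}\le\eta$. It is therefore a patch serving all such $s'$. The labels lie in an interval of length $\lesssim A\kappa|I|$, which proves the lemma. ∎

Let $w\le d\le|J|$. A set of contacts over $J$ is a *$d$-row* if the following holds for every interval $I\subset J$ with $|I|\ge d$: any two of its contacts $(s,t)$, $(s',t')$ over $I$ satisfy
$$|\gamma(\cdot,t)-\gamma(\cdot,t')|\lesssim\kappa|I|^2\quad\text{on }I.\tag{3.2}$$

**Lemma 3.2** (Returns to the envelope). A union of $M$ $d$-rows over $J$ is covered by a set of cost $\lesssim\eta^{-\varepsilon}|J|/w$ together with $O(M)$ further sets. Each of the latter is the part of one row over an interval of length $d$ in $J$.

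*Proof.* Put $\Lambda=\lceil\eta^{-\varepsilon/5}\rceil$. Divide $J$ repeatedly into $\Lambda$ equal children until the length is at most $d$. Since $d\ge\eta^{1/2}$, there are $O(1)$ levels. Initially, assign all rows to $J$.

Let $|I|>d$. If a row assigned to $I$ has contacts over at most four children, assign it to those children. For every other row assigned to $I$, choose three pairwise non-adjacent children over which it has contacts. Group these rows by the chosen triple. There are at most $\Lambda^3$ groups.

Take two rows of a group, and let $(s,t)$ and $(s',t')$ be contacts over $I$, one from each row. Put $h=\gamma(\cdot,t)-\gamma(\cdot,t')$. By (3.2), each of the three children contains a point where $h\ge-O(\kappa|I|^2)$ and a point where $h\le O(\kappa|I|^2)$. So $|h|\lesssim\kappa|I|^2$ at three points separated by at least $|I|/\Lambda$.

On $I$, the function $h$ is within $O(\kappa|I|^2)$ of a quadratic. Interpolation therefore gives $|h|\lesssim\Lambda^2\kappa|I|^2$ on $I$. By Lemma 3.1, the contacts of the group over $I$ have cost $\lesssim\Lambda^2|I|/w$.

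Summing over groups, intervals and levels gives cost $\lesssim\Lambda^5|J|/w$. The number of assignments grows at most fourfold per level, so $O(M)$ assignments reach the last level. ∎

**Lemma 3.3** (Elimination of a parameter). Suppose that $a\le1$ is admissible for $r-1$ parameters. For $0<\nu\le1$, the contacts with $|\nabla_t\gamma_s|\ge\nu$ have cost $\lesssim\nu^{-C}\eta^{-a-\varepsilon}$, where $C$ depends only on $k$ and $r$.

*Proof.* For $z\in[-1,2]$, put
$$G(z,t)=\min_s\{\gamma(s,t)+(s-z)^2\}.$$
The minimizer $s(z,t)$ is unique and interior, and $\nabla G=(2(z-s),\nabla_t\gamma(s,t))$. Hence $G$ has bounded $C^{q,\alpha}$ norm. Moreover,
$$G(z,t)-(s-z)^2\le\Gamma(s)\qquad(0\le s\le1),\tag{3.3}$$
with equality when $(s,t)$ is a contact and $z=s+\gamma_s(s,t)/2$. We call this $(z,t)$ the image of the contact.

At the image of a contact with $|\nabla_t\gamma_s|\ge\nu$, we have $\nabla_tG=0$. For some $i$ we also have
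$$G_{t_it_i}=\gamma_{t_it_i}-\frac{\gamma_{st_i}^2}{\gamma_{ss}+2}\le-\nu_1,\qquad\nu_1:=\frac{\nu^2}{3r}.$$

Put $\varrho_1=c_1\nu_1^{1/\alpha}$ and $\varrho=c_1\nu_1\varrho_1$, with a small constant $c_1$. Cover the images by $O(\varrho^{-r-1})$ cubes of radius $\varrho$ centred at images. Consider one centre $(z_0,t_0)$, say with $i=1$, and write $t=(t_1,t')$. On the box
$$|z-z_0|\le5\varrho,\qquad|t_1-t_{0,1}|\le\varrho_1,\qquad|t'-t_0'|_\infty\le\varrho,$$
we have $G_{t_1t_1}\le-\nu_1/2$. Also $G_{t_1}=O(\varrho)$ when $t_1=t_{0,1}$. So $G_{t_1}$ has exactly one zero $t_1=\tau(z,t')$ in the box for each $(z,t')$.

By the implicit function theorem, $\tau$ has $C^{q-1,\alpha}$ norm $\lesssim\nu^{-C}$. The function $H(z,t')=G(z,\tau,t')$ has gradient $(\nabla_{z,t'}G)(z,\tau,t')$. Hence $H$ has $C^{q,\alpha}$ norm $\lesssim\nu^{-C}$, for a larger $C$. By hypothesis, $V(z)=\max_{t'}H(z,t')$ is served on $|z-z_0|\le\varrho$ by $\lesssim\nu^{-C}\eta^{-a-\varepsilon}$ patches, after enlarging $C$ again.

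For each such patch $\psi$, put $\tilde\psi(s)=\max_z\{\psi(z)-(s-z)^2\}$. By (3.3) and (F1), $\tilde\psi$ is a patch for $\Gamma$. Every image in the chosen cube satisfies $t_1=\tau(z,t')$. So the equality case of (3.3) shows that the $\tilde\psi$ serve the corresponding contacts. Now sum over the cubes. ∎

**Theorem 3.1** (Admissible exponents).

(a) The exponent $(r+1)/k$ is admissible.

(b) If $q\ge r+1$, some exponent $a<1/2$ is admissible.

(c) If $q\ge r$, some exponent $a<1/2$ is admissible for the families that are affine in $s$.

*Proof.* (a) On each $(s,t)$-cube of side $\eta^{1/k}$, maximize the Taylor polynomial of $\gamma$ of degree $q$ over $t$. This gives one patch per cube.

(b) We use induction on $r$. The case $r=0$ follows from (a), since $k>2$. For the inductive step put
$$\delta=1/\lceil\eta^{-c}\rceil,\qquad\kappa=\delta^{\alpha^2/(1+2\alpha)},\qquad w=(\eta/\kappa)^{1/2},$$
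with a small fixed $c\in(0,1/2k)$. Note that $\kappa^{2+1/\alpha}=\delta^\alpha$. We may assume that $\eta$ is small.

Call a contact *flat* if $|\nabla_t\gamma_s|<\delta^{k-2}$. By Lemma 3.3 and the induction hypothesis, the other contacts have cost $\lesssim\eta^{-a_1}$ with $a_1<1/2$, provided $c$ is small enough. We treat the flat contacts in two steps.

*Step 1.* Divide $[0,1]$ into equal intervals $J$ of length between $\kappa^{1/\alpha}/2$ and $\kappa^{1/\alpha}$. Divide the parameter torus into cubes of side $\delta$.

If $t$ and $t'$ lie in one cube, then $|\gamma_s(\cdot,t)-\gamma_s(\cdot,t')|\lesssim\delta$. By (3.1), the contacts over $J$ with parameter in one cube form a $d$-row with $d=\delta/\kappa$. We have $w\le d\le|J|$.

Apply Lemma 3.2 to each $J$. Apart from a set of cost $\lesssim\eta^{-\varepsilon}/w$, all contacts lie in
$$O(\delta^{-r}\kappa^{-1-1/\alpha})\tag{3.4}$$
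cubes of the $(s,t)$-grid of side $\delta$.

*Step 2.* Let $Q$ be one of these cubes, and let $J'$ be its projection on the $s$-axis. Let $P$ be the Taylor polynomial of $\gamma_s$ of degree $q-1$ on $Q$. Then $|\nabla P-\nabla\gamma_s|\lesssim\delta^{k-2}$. So, for a suitable $C$, the semialgebraic set
$$\{(s,t)\in Q:|\nabla_tP|\le C\delta^{k-2}\}$$
contains the flat contacts of $Q$, and $|\nabla_t\gamma_s|\lesssim\delta^{k-2}$ on it. Decompose this set into $O(1)$ cells by (F1), with $s$ as the first coordinate.

We claim that the contacts in a cell form a $d'$-row over $J'$, where $d'=\delta^{k-1}/\kappa$. Join two of them, $(s,t)$ and $(s',t')$, by an arc as in (F1). On $Q$ we have $\gamma_{ss}=c_Q+O(\kappa)$ for a constant $c_Q$, because $\delta^\alpha\le\kappa$. Integration along the arc gives
$$\gamma_s(s',t')-\gamma_s(s,t)=c_Q(s'-s)+O(\kappa|s'-s|+\delta^{k-1}).$$
The same formula holds with $\gamma_s(s',t)$ in place of $\gamma_s(s',t')$. Thus $h=\gamma(\cdot,t')-\gamma(\cdot,t)$ satisfies
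$$|h'(s')|\lesssim\kappa(|s'-s|+d'),\qquad|h''|\lesssim\kappa\ \text{ on }J'.$$
Together with (3.1), this proves (3.2).

We have $w\le d'\le\delta$ and $\delta^\alpha\le\kappa$. Apply Lemma 3.2 on each $J'$, to the rows from all the cubes (3.4) over $J'$. Each remaining set has cost $\lesssim d'/w$ by Lemma 3.1. The total cost of the flat contacts is therefore
$$\lesssim\frac{\eta^{-\varepsilon}+\delta^{k-1-r}\kappa^{-2-1/\alpha}}{w}\lesssim\eta^{-\varepsilon}\kappa^{1/2}\eta^{-1/2},$$
where we used $k-1-r\ge\alpha$. Since $\kappa$ is comparable to a fixed positive power of $\eta$, this proves (b).

(c) The case $r=0$ is trivial. Write $\gamma=sp(t)+p_0(t)$, and take $\delta$ as above, with $c$ small. By (b) for $r-1$ parameters and Lemma 3.3, the contacts with $|\nabla p|\ge\delta^{k-1}$ have cost $\lesssim\eta^{-a_1}$ with $a_1<1/2$.

Apply the cell argument of Step 2 to $p\in C^{q,\alpha}$ on cubes of side $\delta$ in $t$. It shows that the slopes $p(t)$ of the other contacts lie in $O(\delta^{-r})$ intervals of length $O(\delta^k)$.

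Now put $\kappa=\delta^\alpha\ge\delta^{k-r}$ and $w=(\eta/\kappa)^{1/2}$. Sort these contacts into bins of width $w$ in $s$ and $\kappa w$ in slope. By (3.1), one line $\gamma(\cdot,t)$ serves a whole bin, and the slopes are nondecreasing in $s$. So the number of nonempty bins is at most the number of $s$-intervals plus the number of slope intervals used. This is $\lesssim1/w+\delta^{-r}$, which proves (c). ∎

## 4. Second-order sufficiency outside a small set

**Lemma 4.1.** Let $\Phi$ be Lipschitz and semiconvex on $[0,1]^N$. Suppose that, for each $\varepsilon>0$, its restrictions to the axis-parallel chords are served by $\lesssim\eta^{-a-\varepsilon}$ patches, uniformly. Then $\Phi$ is twice differentiable in $(0,1)^N$ outside a set of dimension at most $N-1+2a$.

*Proof.* We first pass to polynomials. Truncating a patch $\psi$ from below, we may assume that it is bounded. On each interval given by (F1), the monotonicity of successive derivatives yields $|\psi^{(K+1)}|\lesssim\mathrm{dist}^{-K-1}$, where dist is the distance to the endpoints.

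Decompose the interval dyadically, down to distance $\eta$ from its ends. Cut each dyadic piece into about $\eta^{-1/(K+1)}$ parts, and use Taylor polynomials on the parts. On the two end pieces use a constant value of $\Phi$. Take $K$ large and apply (F2). After renaming $\varepsilon$, on every chord $\Phi$ is within $O(\eta)$ of a piecewise polynomial of degree at most $K$ with $\lesssim\eta^{-a-\varepsilon}$ pieces.

Fix $\beta\in(2,3)$. For dyadic $h$, put $\eta=h^\beta$ and $\vartheta=h^{\beta-2}$. Let $Q$ be a grid cube of side $h$ whose concentric triple $3Q$ lies in the unit cube. A chord of $3Q$ is *good* if $\Phi$ is within $O(\eta)$ of one polynomial of degree at most $K$ on it. The cube $Q$ is *bad* if, in some axis direction, a fraction greater than $\vartheta$ of the chords of $3Q$ are not good.

By Fubini's theorem, there are $\lesssim h^{1-N}\eta^{-a-\varepsilon}/\vartheta$ bad cubes. So the points lying in infinitely many bad cubes form a set of dimension at most
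$$N-1+\beta(a+\varepsilon)+\beta-2.\tag{4.1}$$

Let $\xi_0$ be any other interior point, let $h$ be small, and let $Q\ni\xi_0$. In each coordinate of $3Q$, choose $K+1$ nodes at random from $K+1$ fixed separated subintervals. Let $I_i$ denote interpolation in the $i$th variable at these nodes. We have
$$\mathrm{Id}-I_1\cdots I_N=\sum_iI_1\cdots I_{i-1}(\mathrm{Id}-I_i).$$
Hence the interpolation error at a random point is $O(\eta)$ if $O(1)$ random chords are all good. This fails with probability $O(\vartheta)$. Consequently, some polynomial $P_h$ of bounded degree satisfies $|\Phi-P_h|\lesssim\eta$ outside a fraction $O(\vartheta)$ of $3Q$.

Let $B_h$ be the ball of radius $h/2$ about $\xi_0$, and put $A_h=1+\sup_{B_h}\|\nabla^2P_h\|$. Then $\Phi-P_h$ is semiconvex on $3Q$ with constant $O(A_h)$. For $\xi\in B_h$, there is $\zeta$ with $|\zeta|\lesssim\vartheta^{1/N}h$ such that $\xi-\zeta$, $\xi+\zeta$ and $\xi+2\zeta$ all avoid the exceptional fraction. The midpoint inequalities at $\xi$ and at $\xi+\zeta$ give
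$$|\Phi-P_h|\lesssim A_hh^{2+\mu}\ \text{ on }B_h,\qquad\mu=(\beta-2)/N.$$

Comparing $P_h$ with $P_{h/2}$ on $B_{h/2}$, we obtain $A_{h/2}\le(1+O(h^\mu))A_h$. Thus $A_h$ is bounded, and the $j$th derivatives of $P_h-P_{h/2}$ are $O(h^{2+\mu-j})$ on $B_{h/2}$. By summation, the second-order Taylor polynomials of $P_h$ at $\xi_0$ converge to a quadratic which is within $O(h^{2+\mu})$ of $\Phi$ on $B_h$. So $\Phi$ is twice differentiable at $\xi_0$. Finally, let $\beta\to2$ and $\varepsilon\to0$ in (4.1). ∎

**Theorem 4.1** (Sufficient condition). Let $g\in C^{q,\alpha}$, where $q\ge2$ and $0<\alpha\le1$. There is a set $X\supset\mathcal D(g)$ with the following property. At every regular point outside $X$, the boundary of the feasible set is twice differentiable, and the strict condition implies strict local optimality for every objective. Moreover:

(a) $\dim X\le n-2+2(r+1)/(q+\alpha)$.

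(b) If $q\ge r+1$, then $\dim X\le n-1-c$.

(c) If $g$ is affine in $x$ and $q\ge r\ge2$, then $\dim X\le n-1-c$.

Here $c>0$ depends only on $r$ and $\alpha$.

*Proof.* In (b) we may take $q=r+1$, and in (c) $q=r$. Cover the regular points by countably many neighbourhoods as in Lemma 2.1. After rescaling, the restrictions of the $\varphi_j$ to axis-parallel lines are families of uniformly bounded norm. The patches for these families together serve $\Phi$.

Apply Theorem 3.1 and Lemma 4.1 with $N=n-1$. Let $X$ be the union of the Lipschitz graphs of $\Phi$ over the exceptional sets. Lemma 2.2 completes the proof, with $c=1-2a$. ∎

## 5. Vibrating envelopes

Fix an integer $k\ge r+1$, and define
$$\theta_0=0,\qquad\theta_j=\frac{j+(j-1)\theta_{j-1}}{k-1-j}\quad(1\le j\le r).\tag{5.1}$$
Thus $\theta_r=\infty$ when $k=r+1$. For $\ell$ the reciprocal of an integer and $0<\omega\le1/8$, put
$$\Pi_{\ell,\omega}(s)=\max\Big\{0,\ \max_{m}\big(\omega^2\ell^2-(s-m)^2\big)\Big\},$$
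where the centre $m$ ranges over $\ell/2,3\ell/2,\dots,1-\ell/2$.

**Lemma 5.1** (One row of bumps). Let $\beta>1/\theta_r$ and $0<\omega\le1/8$. There are arbitrarily small $\ell$ for which some $\gamma\in C^\infty(\mathbb R\times\mathbb R^r)$, vanishing for $t\notin(0,1)^r$, satisfies
$$\|\gamma\|_{C^k}\le1,\qquad\max_t\gamma(\cdot,t)=\ell^\beta\Pi_{\ell,\omega}.$$

*Proof.* We use induction on $r$. Fix a large integer $p$. For an integer $b\ge3$, put $\delta=b^{-p}$ and $R=\delta^r$.

If $r=1$, let $b$ be large and put $\ell=R$. If $r\ge2$, take $\beta'$ slightly larger than $1/\theta_{r-1}$. The induction hypothesis gives a function $\gamma^\circ$ with $r-1$ parameters and envelope $\kappa'\Pi_{\ell',\omega/\sqrt2}$, where $\kappa'=(\ell')^{\beta'}$ and $\ell'$ is as small as we please. Let $b$ be the least integer with $\delta^{r-1}\le\kappa'$, and put $\ell=R\ell'$.

*The tree.* The root, of level 0, is the cube $[1/3,2/3]^r$. Divide each cube of level $j-1$ into $b^r$ equal cubes, and take their concentric thirds as its children. Stop at level $p$. Write $Q^-$ for the parent of $Q$.

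Give the root the number $a_Q=0$. Give the children of a cube $Q$ of level $j-1$ the numbers $a_Q+ib^{-rj}$, $0\le i<b^r$. The leaves then receive $0,R,\dots,1-R$.

For $Q$ of level $j$, let $\chi_Q(s,t)\in[0,1]$ be a standard cutoff with
$$\chi_Q=1\ \text{ on }\{|s-a_Q|\le3b^{-j}\}\times Q,\qquad\operatorname{supp}\chi_Q\subset\{|s-a_Q|\le6b^{-j}\}\times2Q.$$
Cutoffs of the same level have disjoint supports, and $\chi_{Q^-}=1$ on the support of $\chi_Q$.

If $Q$ is not a leaf, put $F_Q=-(s-a_Q)^2$. For a leaf, let $\hat t=(\hat t_1,\hat t')$ be the coordinates that rescale $Q$ to $[0,1]^r$, and put
$$F_Q=\begin{cases}\omega^2R^2-(s-a_Q-R/2)^2,&r=1,\\ (R^2/\kappa')\,\gamma^\circ(\hat t_1,\hat t')-(s-a_Q-R\hat t_1)^2,&r\ge2.\end{cases}$$
With $F_{Q^-}=0$ for the root, define
$$\tilde\gamma=\sum_Q\chi_Q\,(F_Q-F_{Q^-}).$$

*The envelope.* At each point the sum telescopes, so $\tilde\gamma$ is zero or a convex combination of some $F_Q$ and $F_{Q^-}$. Only leaves can contribute positive values, and $\tilde\gamma=F_Q$ where the cutoff of a leaf $Q$ equals 1. For $r=1$ this gives $\max_t\tilde\gamma=\Pi_{\ell,\omega}$.

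For $r\ge2$, a bump of $\gamma^\circ$ with centre $m'$ contributes
$$\max_{\hat t_1}\Big\{R^2\big(\tfrac12\omega^2\ell'^2-(\hat t_1-m')^2\big)-(s-a_Q-R\hat t_1)^2\Big\}=\tfrac12\big(\omega^2\ell^2-(s-a_Q-Rm')^2\big).$$
When this is positive, it is attained where $\chi_Q=1$. Hence $\max_t\tilde\gamma=\frac12\Pi_{\ell,\omega}$.

*The norm.* Let $Q$ have level $j\ge1$, and put $\lambda=b^{-j}$. Constants may now depend on $p$, but not on $b$. The $i$th derivatives of $\chi_Q$ are $O(\lambda^{-i})$. Since $|a_Q-a_{Q^-}|\le b^r\lambda^r$, the $i$th derivatives of
$$(s-a_{Q^-})^2-(s-a_Q)^2$$
are $O(b^{2r}\lambda^{r+1-i})$ on the support of $\chi_Q$. The additional terms at a leaf obey the same bound for $i\le k$, because $R=\delta^r\le\delta$ and, for $r\ge2$, $R^2/\kappa'\le\delta^{r+1}$. The root contributes $O(1)$. Therefore
$$\|\tilde\gamma\|_{C^k}\lesssim\delta^{-(k-1-r)-2r/p}.$$

On the other hand, $\ell$ is comparable to $\delta^{\,r+(r-1)/\beta'}$, where the second term is absent if $r=1$. By (5.1), the ratio
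$$\frac{k-1-r+2r/p}{r+(r-1)/\beta'}$$
is less than $\beta$ when $p$ is large and $\beta'$ is close to $1/\theta_{r-1}$. So $\ell^\beta\|\tilde\gamma\|_{C^k}\to0$ as $\ell\to0$, and a suitable multiple of $\tilde\gamma$ has the required properties. ∎

**Lemma 5.2.** There are $\gamma\in C^k(\mathbb R\times\mathbb R^r)$, a sequence $\rho_j\to0$, and a set $Y\subset(0,1)$ with $\dim Y\ge1-1/(1+\theta_r)$, such that $\Gamma=\max_{t\in T}\gamma(\cdot,t)$ satisfies the following at every $s_0\in Y$:

(i) $0\le\Gamma(s_0+h)\le h^2/16$ for all $h$;

(ii) $\limsup\Gamma(s_0+h)/h^2\ge1/72$, both as $h\to+0$ and as $h\to-0$;

(iii) $\max_{|h|\le\rho_j}\Gamma(s_0+h)=o(\rho_j^2)$.

*Proof.* Take $\beta_j\downarrow1/\theta_r$ and $\omega=1/8$, and let $\gamma_j$, $\ell_j$ be given by Lemma 5.1. Rescale the parameter cube of $\gamma_j$ to $[2^{-j},2^{1-j}]^r$, and multiply by $2^{-jk}/(8j)$. The resulting functions have disjoint supports, and their $C^k$ norms tend to 0. Their sum $\gamma$ is therefore $C^k$, and
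$$\Gamma=\sup_j\Gamma_j,\qquad\Gamma_j=\kappa_j\Pi_{\ell_j,1/8},\qquad\kappa_j=2^{-jk}\ell_j^{\beta_j}/(8j)\le1/8.$$
Put $\rho_j=\kappa_j\ell_j$. We choose the $\ell_j$ to decrease so fast that $\ell_j\le\rho_{j-1}^{\,j}/10$ and $\log\rho_j/\log\ell_j\to1+1/\theta_r$.

For each centre $m$ of $\Gamma_j$, take the interval
$$\{s:\ \rho_j\le(-1)^j(s-m)-\ell_j/8\le2\rho_j\}.$$
Let $Y_j$ be the union of these intervals, and put $Y=\bigcap Y_j$. We apply (F3) with $m_j=\lceil\rho_{j-1}/2\ell_j\rceil$ and $e_j=\ell_j/2$. This gives
$$\dim Y\ge\lim\frac{\log\ell_j}{\log\rho_j}=1-\frac1{1+\theta_r}.$$

Let $s_0\in Y$. The function $\Gamma_j$ vanishes on $[s_0-\rho_j,s_0+\rho_j]$ and has Lipschitz constant $\rho_j/4$. This gives (i).

At depth $\rho_j$ inside the nearest bump we have $\Gamma_j\ge\rho_j^2/8$. That point is within $3\rho_j$ of $s_0$, on a side that alternates with $j$. This gives (ii).

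Finally, for $|h|\le\rho_j$ the functions $\Gamma_1,\dots,\Gamma_j$ vanish at $s_0+h$, and the others are at most $\ell_{j+1}^2$. This gives (iii). ∎

**Theorem 5.1** (Sharpness). Let $n\ge2$.

(a) For every $r\ge1$ and every integer $k\ge r+1$, there is $g\in C^k$ with
$$\dim\mathcal D(g)\ge n-1-\frac1{1+\theta_r}.$$
In particular, some $g\in C^{r+1}$ has $\dim\mathcal D(g)=n-1$.

(b) For every $r\ge2$, some $g\in C^r$ that is affine in $x$ has $\dim\mathcal D(g)=n-1$.

In both cases every boundary point is regular. At the deceptive points constructed, $S$ has finite upper second-order directional derivatives in all directions.

*Proof.* (a) Take $g=\gamma(x_1,t)-x_n$ with $\gamma$ from Lemma 5.2. Lemma 2.3 applies at every $s_0\in Y$, with $p=0$ and $\mu=1/100$. Hence $\mathcal D(g)$ projects onto a set containing $Y\times\mathbb R^{n-2}$. The opposite bound $\dim\mathcal D(g)\le n-1$ follows from Lemma 2.1.

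(b) Apply Lemma 5.2 with $r-1$ parameters and $k=r$, so that $\dim Y=1$. Put
$$g(x,t)=2x_1t_1-t_1^2+\gamma(t_1,t')-x_n.$$
Then $S(x)=x_1^2+\tilde\Gamma(x_1)-x_n$, where
$$\tilde\Gamma(s)=\max_{0\le t_1\le1}\{\Gamma(t_1)-(s-t_1)^2\}.$$
For $s_0\in Y$ and small $h$, property (i) gives
$$\Gamma(s_0+h)\le\tilde\Gamma(s_0+h)\le h^2/15.$$

Now take $h=\rho_j/2$. By (i), the values of $t_1$ with $|t_1-s_0|\ge\rho_j$ contribute nothing positive to the maximum. So $\tilde\Gamma(s_0+h)=o(h^2)$ by (iii). Together with (ii), this shows that Lemma 2.3 applies, with $p=2s_0$ and $\mu=1+1/100$. ∎

## 6. Concluding remark

For an integer $k\ge2$, let $\Delta(k,r)$ be the infimum of $n-1-\dim\mathcal D(g)$ over all $n\ge2$ and all $g\in C^k$. This is the gain in dimension that $k$ derivatives guarantee.

**Corollary 6.1.** We have $\Delta(k,r)>0$ if and only if $k\ge r+2$. In that range,
$$1-\frac{2(r+1)}k\le\Delta(k,r)\le\frac1{1+\theta_r}\le1-\frac r{k-1}.$$
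If, in addition, $k\le(2-\varepsilon)r$ with $0<\varepsilon<1$, then
$$\Delta(k,r)\le(1+\varepsilon/2)^{1-\varepsilon r/4}.$$

*Proof.* The first two assertions follow from Theorems 4.1 and 5.1, since $C^k\subset C^{k-1,1}$ locally and $\theta_r\ge r/(k-1-r)$.

For the last, put $j_0=\lceil(1-\varepsilon/4)r\rceil$. Then $\theta_{j_0}\ge1$. For $j_0<j\le r$, formula (5.1) gives
$$\frac{\theta_j}{\theta_{j-1}}\ge\frac{1-\varepsilon/4}{1-3\varepsilon/4}\ge1+\varepsilon/2.$$
Since $r-j_0\ge\varepsilon r/4-1$, the bound follows. ∎

Thus smoothness replaces Kawasaki's non-vibration assumption only gradually. Up to $r+1$ derivatives it guarantees no gain in dimension over Alexandrov's theorem. From there to $(2-\varepsilon)r$ derivatives the gain is positive but exponentially small. As $k\to\infty$, the worst dimension of the deceptive set exceeds $n-2$ by a quantity of exact order $r/k$. We have not determined the exact value of $\Delta(k,r)$ for $k\ge r+2$.

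## References

[1] Alexandrov, A. D. (1939). Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State Univ. Annals, Math. Ser. **6** 3–35.

[2] Basu, S., Pollack, R. and Roy, M.-F. (2006). Algorithms in Real Algebraic Geometry, 2nd ed. Springer, Berlin.

[3] Bonnans, J. F., Cominetti, R. and Shapiro, A. (1999). Second order optimality conditions based on parabolic second order tangent sets. SIAM J. Optim. **9** 466–492.

[4] Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26** 513–534.

[5] Falconer, K. (2003). Fractal Geometry, 2nd ed. Wiley, Chichester.

[6] Hettich, R. and Jongen, H. Th. (1978). Semi-infinite programming: conditions of optimality and applications. In: Optimization Techniques II, Lecture Notes in Control and Information Sciences 7. Springer, Berlin.

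[7] Ioffe, A. D. (1991). Variational analysis of a composite function: a formula for the lower second order epi-derivative. J. Math. Anal. Appl. **160** 379–405.

[8] Kawasaki, H. (1988). An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming **41** 73–96.

[9] Kawasaki, H. (1988). The upper and lower second order directional derivatives of a sup-type function. Math. Programming **41** 327–339.

[10] Kawasaki, H. (1989). An envelope appearing in semi-infinite programming. RIMS Kôkyûroku **680** 61–70.

[11] Shapiro, A. (1985). Second-order derivatives of extremal-value functions and optimality conditions for semi-infinite programs. Math. Oper. Res. **10** 207–219.

[12] Sharir, M. and Agarwal, P. K. (1995). Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press.

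[13] Whitney, H. (1935). A function not constant on a connected set of critical points. Duke Math. J. **1** 514–517.

[14] Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264** 495–515.

[15] Yomdin, Y. (1983, 1986). On functions representable as a supremum of a family of smooth functions, I and II. SIAM J. Math. Anal. **14** 239–246; **17** 961–969.

[16] Yomdin, Y. and Comte, G. (2004). Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer, Berlin.
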